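\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\algname}[1]{{\sf\small #1}}

\title{\bf Markov Selection: Tracking Order Statistics \\ of Adversarially Evolving Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the evolving data model of \citet{AKMU}, a hidden ranking of $n$ items changes by adjacent swaps, $b$ per step on average, while an algorithm makes one comparison per step. The {\em selection} problem is to keep naming an item of rank $k$. To the best of our knowledge, all published guarantees for it assume that the changes occur at uniformly random places. We remove this assumption. Our starting point is the Markov compressor behind the \algname{EF21} method of \citet{EF21}, which never re-estimates a moving vector and instead spends its whole budget on the residual of the previous estimate. We build such a mechanism for rankings. It answers any sequence of selection queries with $O(\log n)$ comparisons each, and every hidden swap adds $O(1)$ to the total expected rank error. As a consequence, any order statistic can be tracked against an adaptive adversary with average rank error $O(b\log n)$, and we prove a matching lower bound. Against an oblivious adversary, the optimal error for the minimum drops to $\Theta(\sqrt{b\log n})$. For the median it lies between $\Omega(\sqrt{b\log n}\,\log (2b))$ and $O(\sqrt{b\log n}\,\log(2b\log n))$. These two bounds match once $b$ is at least a fixed positive power of $\log n$, and they show that the median is harder to track than the minimum.
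\end{abstract}

\tableofcontents

\section{Introduction}

A ranking of players, products or trained models is often used only through a few order statistics: the leader, the median, or the last item above a cut-off. Three features of such rankings make these statistics hard to maintain.

First, the ranking can be observed only through {\bf pairwise comparisons}, such as matches or A/B tests, and these are expensive. Second, it {\bf changes while it is being observed}, and the changes are not announced. Third, the changes {\bf need not be random}. They may concentrate near the rank of interest, carry one item a long way, or react to what has been published.

We therefore study the following problem. There are $n\ge2$ items, named $1,\dots,n$, and a hidden ranking $\pi_0$, a bijection from items to ranks $1,\dots,n$. An {\em adjacent swap} exchanges two items of consecutive ranks. In step $t=1,2,\dots$, an adversary applies some adjacent swaps to $\pi_{t-1}$ and obtains $\pi_t$. The algorithm then tosses fresh coins, learns the order under $\pi_t$ of one pair of its choice, and names an item $z_t$. Given a target rank $k$, it seeks to minimize the {\em steady-state rank error}
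\begin{equation}\label{eq:err}
\err := \limsup_{T\to\infty}\frac1T\sum_{t=1}^T \E\,|\pi_t(z_t)-k| .
\end{equation}
As in \citet{GKL}, the adversary has {\em rate $b$} if it makes at most $bn$ swaps in any $n$ consecutive steps. Computation other than comparisons is free. By symmetry we take $k\le (n+1)/2$ in \eqref{eq:err}, and throughout we write
\[ B := b\log_2 n. \]

Section~\ref{sec:background} reviews earlier work, states the open question and lists our contributions. Section~\ref{sec:main} develops the algorithms and their guarantees, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

\section{Background and Motivation}\label{sec:background}

\subsection{Two families of adversaries}

An {\bf adaptive adversary} chooses $\pi_t$ knowing everything that happened before step $t$, including the algorithm's past coins. An {\bf oblivious adversary} chooses the whole sequence $\pi_0,\pi_1,\dots$ independently of these coins. Both know the algorithm.

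The classical source of drift, which swaps a uniformly random adjacent pair, is a very mild oblivious adversary. For constant $b$, it disturbs rank $k$ about once in $n$ steps, and a typical item moves $O(1)$ places in that time. A general adversary can disturb rank $k$ in every step, or carry any item across the whole ranking in $n$ steps.

\subsection{Evolving data: what is known, and what is missing}

\citet{AKMU} introduced the model with two problems, sorting and selection. Under random swaps at a constant rate, they maintain a list with $O(n\log\log n)$ inversions, and an item that has rank exactly $k$ with probability $1-o(1)$. \citet{HLSZ} treat top-$k$ selection. For sorting, \citet{BDEGJ} obtain the optimal $O(n)$ inversions when $b=1$. \citet{GKL} extend this to every constant $b$ and to random local perturbations, and bound the largest rank error by $O(b\log n)$. Recent work on certified rank maintenance \citep{AS} also starts from uniformly located swaps. An adversary does appear in \citet{AM}, who track labels on a tree. However, their oracle points toward the true location of a label, and their guarantee is an average over all labels. See Table~\ref{tbl:known}.

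\begin{table}[t]
\caption{The closest earlier results on evolving data.}\label{tbl:known}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\bf Work & \bf Task & \bf Drift & \bf Limitation for problem \eqref{eq:err}\\
\midrule
\citet{AKMU} & sorting, selection & random & uniformly located swaps\\
\citet{HLSZ} & top-$k$ & random & prescribed swap distribution\\
\citet{BDEGJ} & sorting & random & $b=1$; total error only\\
\citet{GKL} & sorting & random & uniformly located, light-tailed moves\\
\citet{AM} & label tracking & adversarial & stronger oracle; total error only\\
\bottomrule
\end{tabular}
\end{table}

A bound on the total error says little about one rank. A list can have fewer than $n$ inversions and still order the $\sqrt n$ items around rank $k$ arbitrarily. Nor is it enough to watch only those items, since an item from far away can cross rank $k$ without changing any comparison among them.

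\begin{quote}{\em Can an order statistic be tracked with small rank error, using one comparison per step, if nothing is assumed about where the swaps occur? What is the optimal error?}\end{quote}

This is the worst-case form of the selection problem of \citet{AKMU}. We know of no earlier nontrivial upper or lower bound for it.

\subsection{Summary of contributions}

\begin{itemize}
\item[] {\bf A. A Markov compressor for rankings.} We design a step that improves a stale list using $O(1)$ comparisons. It satisfies a distortion recursion of the \algname{EF21} type, even when the ranking changes during the step.

\item[] {\bf B. Constant error per swap.} The resulting method, Markov Selection (\algname{MS}), answers arbitrary selection queries with $O(\log n)$ comparisons each. Its total expected error is proportional to the number of hidden swaps, plus an initial term. For a fixed target this gives $\err=O(B)$.

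\item[] {\bf C. A variant for oblivious adversaries.} A chain of subsampled lists, \algname{MS+}, reduces the error to about $\sqrt B$.

\item[] {\bf D. Lower bounds.} We prove that \algname{MS} is optimal for every $k$. We also prove that \algname{MS+} is optimal for the minimum, and for the median when $b\ge(\log n)^{\Omega(1)}$. See Table~\ref{tbl:ours}.
\end{itemize}

\begin{table}[t]
\caption{Steady-state rank error for $1\le b\le n^{1-\varepsilon}$, with $B=b\log_2n$.}\label{tbl:ours}
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
\bf Adversary & \bf Target & \bf Upper bound & \bf Lower bound & \bf Theorems\\
\hline
adaptive & any $k$ & $O(B)$ & $\Omega(B)$ & \ref{thm:MS}, \ref{thm:lower}\\
oblivious & $k\le\sqrt B$ & $O(\sqrt B)$ & $\Omega(\sqrt B)$ & \ref{thm:MS+}, \ref{thm:lower}\\
oblivious & $k\ge B$ & $O(\sqrt B\log (2B))$ & $\Omega(\sqrt B\log (2b))$ & \ref{thm:MS+}, \ref{thm:median}\\
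\hline
\end{tabular}
\end{table}

Besides the Markov compressor, we borrow several ideas. Random compare-and-exchange steps are the basis of the sorting algorithm analyzed by \citet{GKL}. Sampling comparisons at all dyadic distances in a current permutation appears in \citet{ABE}. Selection from a random sample goes back to \citet{FR}, and a chain of sampled differences is the principle of multilevel Monte Carlo \citep{Giles}. Our last lower bound adapts the van Trees argument \citep{GL}.

\section{Main Results}\label{sec:main}

\subsection{From vectors to rankings}

To follow vectors $v^0,v^1,\dots$ through a contractive compressor $\mathcal C$, \citet{EF21} set $g^{t+1}=g^t+\mathcal C(v^{t+1}-g^t)$. Each step removes part of the existing distortion, and new distortion enters only through the movement $v^{t+1}-v^t$. Summing this recursion bounds the accumulated error by the accumulated movement. We want the same structure, with a ranking as the moving vector and a few comparisons as the compressor.

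The estimate will be a {\em list} $\rho$, which assigns a position to each item. A pair is {\em inverted} if $\rho$ and $\pi$ order it differently. Let $K(\rho,\pi)$ be the number of inverted pairs, and let $F(\rho,\pi)=\sum_i|\rho(i)-\pi(i)|$. Then $K\le F\le 2K$ \citep{DG}.

\paragraph{First attempt: recompute.} A static selection algorithm needs $\Omega(n)$ comparisons. In that time the adversary can move its answer anywhere. So the old estimate must be kept and corrected.

\paragraph{Second attempt: one kind of correction.} Suppose one item sits far to the right of its place in an otherwise sorted list. Exchanging it with an item halfway there lowers $F$ by only $2$, so exchanges alone make slow progress. Reinserting the item works well in this example. But if the list alternates between a high and a low increasing run, no reinsertion lowers $K$ by more than $1$.

\paragraph{Third attempt: both corrections, both distances.} We use exchanges where errors are dense and reinsertions where they are sparse, and measure distortion by
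\[ \Psi(\rho,\pi):=F(\rho,\pi)+8K(\rho,\pi). \]
A few comparisons cannot remove a fixed fraction of $\Psi$. It is enough that they remove an amount proportional to the part of the distortion that affects rank $k$.

\subsection{The refresh step}

We describe the step for a list $\rho$ on a subset $Q$ of $N$ items. Let $\pi^Q$ be the ranking induced on $Q$. The quantities $F$, $K$ and $\Psi$ are computed with $\pi^Q$. Positions outside $\{1,\dots,N\}$ hold {\em dummies} whose induced rank equals their position. A comparison whose outcome is known, such as one with a dummy, simply uses up a step.

Fix a {\em cut} $c\in\{0,\dots,N\}$. The {\em offset} and the {\em true offset} of item $i$ are the half-integers
\[ x=\rho(i)-c-\tfrac12,\qquad y=\pi^Q(i)-c-\tfrac12 . \]
To draw from an interval means to take a uniformly random offset in it, independently of all other draws, and then the item at that offset. Let $J=\lceil\log_2n\rceil+1$, and let $\cR=\{1,2,4,\dots,2^{J-1}\}$ be the set of {\em scales}.

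\begin{algorithm}[h]
\caption{\algname{Refresh}$(\rho,c)$, padded to exactly $q+3$ steps, where $q=1024$}
\begin{algorithmic}[1]
\State Choose a uniform scale $r\in\cR$ and, uniformly, one of the following three moves
\State {\bf Exchange:} draw two items from $(-16r,16r)$; exchange them if they are inverted
\State {\bf Pull from the right:} draw a {\em mover} from $(4r,8r)$, and let $x$ be its offset
\Statex \qquad Compare it with $q$ {\em probes} drawn from $\{x-r,\dots,x-1\}$
\Statex \qquad Compare it with three {\em witnesses} drawn from $(r,2r)$
\Statex \qquad If it is inverted with at least $7q/8$ probes and all three witnesses,
\Statex \qquad\qquad move it to offset $x-r$ and shift the $r$ passed items one place to the right
\State {\bf Pull from the left:} the mirror image of the previous move
\end{algorithmic}
\end{algorithm}

Each probe and witness is drawn only in the step in which it is compared. To state what \algname{Refresh} achieves, define for every integer $\theta$
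\[ m_\theta:=\#\{\text{items with } x<\theta<y\}=\#\{\text{items with } y<\theta<x\}. \]
The two counts agree because the offsets and the true offsets of the real items form the same set. The {\em distortion at the cut} is
\begin{equation}\label{eq:Gamma}
\Gamma(\rho,\pi,c):=\sum_{r\in\cR} r\mu_r^3,\qquad\text{where}\qquad \mu_r:=\min\Big\{1,\ \frac1r\max_{|\theta|\le2r}m_\theta\Big\}.
\end{equation}
If $m_0\ge1$, the largest scale $r\le m_0$ has $\mu_r=1$. Hence
\begin{equation}\label{eq:m0} m_0\le2\Gamma. \end{equation}
Lemma~\ref{lem:drift} shows that one refresh lowers $\Psi$ by $\Omega(\Gamma/J)$ in expectation, while each swap raises it by $O(1)$. Since $\Psi$ does not depend on $c$, the cut may change freely between refreshes.

\subsection{Markov Selection}

Even when $\Gamma$ is small, the item at position $c$ may be the one outlier. We therefore clip it at every scale.

\begin{algorithm}[h]
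\caption{\algname{Read}$(\rho,c)$, with each median computed by a fixed circuit of min and max gates}
\begin{algorithmic}[1]
\State Let $z$ be the item at position $\max\{c,1\}$
\For{$r\in\cR$ in increasing order}
\State Let $z_-$ be the median of five items drawn from $(-r,0)$
\State Let $z_+$ be the median of five items drawn from $(0,r)$
\State Replace $z$ by the median of $z_-,z,z_+$
\EndFor
\State Return $z$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\algname{MS} (Markov Selection)}
\begin{algorithmic}[1]
\State {\bf Input:} an arbitrary list $\rho=\rho^0$ of all items
\For{rounds $s=1,2,\dots$}
\State Receive a target $k^s\in\{1,\dots,n\}$
\State Run \algname{Refresh}$(\rho,k^s)$ $J$ times, saving a copy of the list before each run
\State Choose one of the $J$ copies, $\hat\rho$, uniformly, and answer $z^s=\algname{Read}(\hat\rho,k^s)$
\EndFor
\end{algorithmic}
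\end{algorithm}

A round takes a fixed number $\Theta(\log n)$ of steps. For problem \eqref{eq:err}, we set $k^s=k$ and name $z^s$ throughout round $s+1$. In the first round we name any item.

\subsection{Theory}

\begin{theorem}\label{thm:MS}
Let the rankings and the targets be chosen by an adaptive adversary. Let $t_s$ be the last step of round $s$, and let $V$ be the number of swaps in the first $R$ rounds. Then \algname{MS} satisfies
\[ \E\sum_{s=1}^R|\pi_{t_s}(z^s)-k^s|\le C\big(K(\rho^0,\pi_0)+\E V\big) \]
for an absolute constant $C$. For a fixed target and an adaptive adversary of rate $b>0$, it satisfies $\err=O(b\log n)$.
\end{theorem}

The method does not need to know $b$, and the first bound places no restriction on the timing of the swaps.

\subsection{\algname{MS+}: Subsample the residual}

Against an oblivious adversary, we can work with a secret random sample of density $p$. A swap changes the order within the sample only if both of its items are sampled, so the rate falls to $p^2b$. One unit of rank in the sample is worth about $1/p$ units in the full ranking. This suggests an error of $pB+1/p$, which is of order $\sqrt B$ for the best $p$.

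The difficulty is that we no longer know the target. The number of sampled items among the $k$ smallest differs from $pk$ by about $\sqrt{pk}$, which is far too much for the median. Here the principle of \algname{EF21} helps a second time. Suppose a denser list supplies a stale estimate of the set of $k$ smallest items. We take as target the number of sampled items in this estimate. The sampling error then depends only on the {\em difference} between the estimate and the truth.

Let $b\ge1$. Let $1/p_0$ be the largest power of two not exceeding $\min\{\sqrt B,\max\{1,B/k\}\}$. Put $p_l=2^{-l}p_0$, and let $h$ be the largest index with $1/p_h\le\sqrt B$.

\begin{algorithm}[h]
\caption{\algname{MS+}}
\begin{algorithmic}[1]
\State Put each item in $Q_0$ independently with probability $p_0$
\State For $l<h$, put each item of $Q_l$ in $Q_{l+1}$ independently with probability $1/2$
\State Let $\rho_l$ list $Q_l$ in the order of names
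\For{rounds $s=1,2,\dots$}
\For{$J$ sweeps}
\State $c_0=\min\{|Q_0|,\lfloor p_0k\rfloor\}$
\State $c_{l+1}=$ the number of items of $Q_{l+1}$ in the first $c_l$ positions of $\rho_l$, for $l=0,\dots,h-1$
\State Save $(\rho_h,c_h)$, then run \algname{Refresh}$(\rho_l,c_l)$ for $l=0,\dots,h$
\EndFor
\State Run \algname{Read} on a uniformly chosen pair saved in this round
\State Name the result throughout round $s+1$ (name any item if $Q_h=\emptyset$)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:MS+}
Against an oblivious adversary of rate $b\ge1$, \algname{MS+} satisfies
\[ \err=O\left(\sqrt B\,\log\Big(2+\frac{\min\{k,B\}}{\sqrt B}\Big)\right). \]
\end{theorem}

\section{Optimality of \algname{\Large MS} and \algname{\Large MS+}}\label{sec:lower}

Both methods divide their comparisons among $\log n$ scales. This cost cannot be avoided, because the adversary can bring in items from any distance. In the next two theorems, $\varepsilon\in(0,1)$ is fixed, $n$ is large enough in terms of $\varepsilon$, $1\le b\le n^{1-\varepsilon}$, and the implied constants depend only on $\varepsilon$.

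\begin{theorem}\label{thm:lower}
For every $k$ and every randomized algorithm, some adaptive adversary of rate $b$ forces $\err=\Omega(B)$, and some oblivious adversary of rate $b$ forces $\err=\Omega(\sqrt B)$.
\end{theorem}

For central ranks, \algname{MS+} also divides its comparisons among several sampling densities. For large $b$, this cost is necessary too.

\begin{theorem}\label{thm:median}
For every $k$ with $B\le k\le(n+1)/2$ and every randomized algorithm, some oblivious adversary of rate $b$ forces $\err=\Omega(\sqrt B\log (2b))$.
\end{theorem}

Some questions remain. For the median against an oblivious adversary of constant rate, our bounds differ by a factor of $\log\log n$. We also do not prove that the logarithm in Theorem~\ref{thm:MS+} is needed when $\sqrt B\ll k<B$. The upper bounds hold in particular under a strict cap of $b$ swaps per step, but the lower bounds use the bursts that the rate condition of \citet{GKL} allows. Finally, our guarantees concern time averages, and we have made no attempt to obtain practical constants.

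\begin{thebibliography}{99}\small
\bibitem[Acharya and Mount(2022)]{AM} A.~Acharya and D.~M. Mount. Optimally tracking labels on an evolving tree. arXiv:2203.16264, 2022.
\bibitem[Ailon et~al.(2014)]{ABE} N.~Ailon, R.~Begleiter, and E.~Ezra. Active learning using smooth relative regret approximations with applications. {\em Journal of Machine Learning Research}, 15, 2014.
\bibitem[Alpay and Sarioglu(2026)]{AS} F.~Alpay and L.~Sarioglu. Comparison patrols on drifting orders: certified rank maintenance, evolving planar maxima, and selection under drifting fitness. arXiv:2606.15022, 2026.
\bibitem[Anagnostopoulos et~al.(2011)]{AKMU} A.~Anagnostopoulos, R.~Kumar, M.~Mahdian, and E.~Upfal. Sorting and selection on dynamic data. {\em Theoretical Computer Science}, 412(24):2564--2576, 2011.
\bibitem[Besa et~al.(2018)]{BDEGJ} J.~J. Besa, W.~E. Devanny, D.~Eppstein, M.~T. Goodrich, and T.~Johnson. Optimally sorting evolving data. In {\em ICALP}, 2018. arXiv:1805.03350.
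\bibitem[Diaconis and Graham(1977)]{DG} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. {\em Journal of the Royal Statistical Society B}, 39(2), 1977.
\bibitem[Floyd and Rivest(1975)]{FR} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. {\em Communications of the ACM}, 18(3), 1975.
\bibitem[Giakkoupis et~al.(2024)]{GKL} G.~Giakkoupis, M.~Kiwi, and D.~Los. Naively sorting evolving data is optimal and robust. In {\em FOCS}, 2024. arXiv:2404.08162.
\bibitem[Giles(2008)]{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. {\em Operations Research}, 56(3), 2008.
\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 1995.
\bibitem[Huang et~al.(2014)]{HLSZ} Q.~Huang, X.~Liu, X.~Sun, and J.~Zhang. How to select the largest $k$ elements from evolving data? arXiv:1412.8164, 2014.
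\bibitem[Richt\'arik et~al.(2021)]{EF21} P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In {\em NeurIPS}, 2021.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Three Lemmas Behind Theorems~\ref{thm:MS} and~\ref{thm:MS+}}

\subsection{Refreshing against a fixed ranking}

\begin{lemma}\label{lem:static}
Suppose that all comparisons of \algname{Refresh}$(\rho,c)$ are answered by $\pi$, and let $\rho^\circ$ be the result. With $\alpha=2^{-28}$,
\[ \E\,\Psi(\rho^\circ,\pi)\le\Psi(\rho,\pi)-\frac\alpha J\,\Gamma(\rho,\pi,c). \]
\end{lemma}

\begin{proof}
{\bf STEP 1: the effect of one move.} Exchanging an inverted pair with offsets $x<x'$ and true offsets $y>y'$ lowers $K$. It lowers $F$ by twice the length of $(x,x')\cap(y',y)$. Let $X_r\ge0$ be the expected decrease of $\Psi$ under the exchange move at scale $r$, and let $X=\sum_rX_r$.

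For a pull at scale $r$, let $f$ be the fraction of the $r$ passed items that are inverted with the mover. Executing the pull lowers $K$ by $(2f-1)r$ and raises $F$ by at most $2r$. If $f\ge3/4$, we call the pull {\em useful}; it lowers $\Psi$ by at least $2r$. Otherwise we call it {\em harmful}; it raises $\Psi$ by at most $10r$.

{\bf STEP 2: harmful pulls.} Consider a pull from the right, and fix a mover with $f<3/4$ and true offset $y$. By Hoeffding's inequality, the probes accept with probability at most $e^{-2q/64}=e^{-32}$. The witnesses accept independently, with probability at most $64\mu_r^3$:
\begin{itemize}
\item If $y>2r$, a witness inverted with the mover has offset below $2r$ and true offset above $2r$. There are at most $m_{2r}$ such items, so the probability is at most $\mu_r^3$.
\item If $y<2r$, the passed items that are not inverted with the mover have offset above $2r$ and true offset below $2r$. There are more than $r/4$ of them, so $m_{2r}>r/4$ and $64\mu_r^3\ge1$.
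\end{itemize}
Summed over both directions and all scales, the expected increase from harmful pulls is at most $1280e^{-32}\,\Gamma\le2^{-26}\,\Gamma$.

{\bf STEP 3: useful pulls.} Call a scale {\em sparse} if $\mu_r\le1/16$, and {\em dense} otherwise. A {\em stray of scale $r$} is an item with $x\in(4r,8r)$ and $y<r$, or the mirror image of such an item. Let $\sigma$ be the number of strays of sparse scales.

Take a stray on the right at a sparse scale $r$. It is drawn as the mover with probability $1/(4r)$. All possible probes and witnesses lie to its left and have offset above $r$. At most $m_r\le r/16$ of them have true offset below $r$, and the rest are inverted with the stray. So the pull is useful. The probes accept with probability at least $1/2$ by Markov's inequality, and the witnesses accept with probability at least $(15/16)^3\ge1/2$. The stray therefore contributes at least $\frac1{4r}\cdot\frac14\cdot2r=\frac18$ to the expected decrease.

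Each combination of a scale and a move has probability $1/(3J)$. Hence
\begin{equation}\label{eq:gain}
\Psi(\rho,\pi)-\E\,\Psi(\rho^\circ,\pi)\ge\frac1{3J}\Big(X+\frac\sigma8-2^{-26}\,\Gamma\Big).
\end{equation}

{\bf STEP 4: $X$ and $\sigma$ control $\Gamma$.} Let $r^*$ be the largest dense scale, with $r^*=0$ if there is none. Fix a scale $r\ge r^*$ with $\mu_r>0$. Choose $|\theta|\le2r$ with $m:=m_\theta\ge r\mu_r$. Call the $m$ items with $x<\theta<y$ {\em high}, and the $m$ items with $y<\theta<x$ {\em low}.

Suppose first that more than $m/2$ low items have $x>16r$. Each of them lies in $(4\hat r,8\hat r)$ for some scale $\hat r>2r$, and has $y<\theta\le2r<\hat r$. So each is a stray of a sparse scale, and $r\mu_r\le2\sigma$. The same conclusion holds if more than $m/2$ high items have $x<-16r$.

Otherwise, $(-16r,16r)$ contains $a=\lceil m/2\rceil$ high items and $a$ low items. Order these high items by increasing true offset, and these low items by increasing offset. The $i$-th high item has $x\le\theta-\frac12$ and $y\ge\theta+i-\frac12$. The $j$-th low item has $y'\le\theta-\frac12$ and $x'\ge\theta+j-\frac12$. By Step~1, exchanging them lowers $F$ by at least $2\min\{i,j\}$. Since $\sum_{i,j\le a}\min\{i,j\}\ge a^3/3$,
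\[ X_r\ge\frac2{(32r)^2}\cdot\frac{2a^3}3\ge\frac{r\mu_r^3}{6144}. \]

In both cases, $r\mu_r^3\le6144X_r+r\min\{1,2\sigma/r\}^3$. The last term sums over all powers of two to at most $4\sigma+\frac83\sigma\le7\sigma$. The scales below $r^*$, if any, contribute at most $r^*\le16^3r^*\mu_{r^*}^3$ to $\Gamma$. Therefore
\[ \Gamma\le(1+16^3)(6144X+7\sigma)\le2^{25}\Big(X+\frac\sigma8\Big). \]
So the right side of \eqref{eq:gain} is at least $2^{-26}\Gamma/(3J)\ge\alpha\Gamma/J$.
\end{proof}

\subsection{The distortion recursion}

The next lemma is our counterpart of the distortion bound for the Markov compressor.

\begin{lemma}\label{lem:drift}
Suppose that \algname{Refresh}$(\rho,c)$ is run within steps $\tau+1,\dots,\tau'$ and returns $\rho'$, where $\rho$ and $c$ are fixed before these steps. Let $U$ count the swaps in these steps that involve two items of $Q$. Against any adaptive adversary, conditionally on the past,
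\[ \E\,\Psi(\rho',\pi_{\tau'})\le\Psi(\rho,\pi_\tau)-\frac\alpha J\,\Gamma(\rho,\pi_\tau,c)+\beta\,\E U,\qquad\beta:=576(q+3)+10. \]
\end{lemma}

\begin{proof}
Let $\rho^\circ$ be the result of the same draws when all comparisons are answered by $\pi_\tau$. The compared pairs do not depend on the answers, so $\rho'=\rho^\circ$ unless some answer differs. If $\rho'\ne\rho^\circ$, the two lists differ by one move at the chosen scale $r$. Such a move changes each of $F$ and $K$ by at most $64r$, and hence changes $\Psi$ by at most $576r$.

Let $U_j\le U$ count the relevant swaps made before the $j$-th comparison. Condition on these swaps, on $r$, and on the first item of this comparison. At most $U_j$ items have changed their order relative to this item. The second item is then drawn uniformly from at least $r$ candidates, so the answer differs with probability at most $U_j/r$. Summing over the comparisons gives
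\[ \E\,\Psi(\rho',\pi_\tau)\le\E\,\Psi(\rho^\circ,\pi_\tau)+576(q+3)\,\E U. \]
A swap counted by $U$ changes $F$ by at most $2$ and $K$ by $1$. Other swaps leave $\pi^Q$ unchanged. So $\Psi(\rho',\pi_{\tau'})\le\Psi(\rho',\pi_\tau)+10U$, and Lemma~\ref{lem:static} finishes the proof.
\end{proof}

\subsection{Reading an item off the list}

\begin{lemma}\label{lem:read}
Suppose that $Q\neq\emptyset$, and that \algname{Read}$(\rho,c)$ is run after step $\tau$ and returns $z$. Let $z^\circ$ be the result of the same draws when all comparisons are answered by $\pi_\tau$. Then $z,z^\circ\in Q$, and:
\begin{itemize}
\item[(i)] In expectation over the draws, $\E|\pi_\tau^Q(z^\circ)-c|\le320\,\Gamma(\rho,\pi_\tau,c)+\mathbf 1[c=0]$.
\item[(ii)] At any step $t$ by which \algname{Read} has finished, $|\pi_t(z)-\pi_\tau(z^\circ)|$ is at most the number of swaps in steps $\tau+1,\dots,t$ that involve at least one item of $Q$.
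\end{itemize}
\end{lemma}

\begin{proof}
If $z_-$ is a dummy, it lies below all real items. If $z_+$ is a dummy, it lies above them. So the median of $z_-,z,z_+$ is always a real item.

(i) Call a draw from $(0,r)$ or $(-r,0)$ {\em bad} if its true offset lies outside the interval it was drawn from. The interval $(0,r)$ contains at most $m_0+m_r$ bad items, and the left side is symmetric. So each draw is bad with probability at most $2\mu_r$. Say that scale $r$ {\em fails} if at least three of the five draws on one side are bad. This has probability at most $2\cdot10\cdot(2\mu_r)^3=160\mu_r^3$.

If scale $r$ does not fail, the true offsets of $z_-$ and $z_+$ lie in $(-r,0)$ and $(0,r)$. Taking the median then does not increase $|y|$ for the current item, and it leaves $|y|<r$.

If $r$ is the largest failing scale, the final item thus has $|y|<2r$. This also holds when $r$ is the top scale, since then $r\ge n$. So its error is $|y+\frac12|\le2r$. If no scale fails, the initial item has induced rank $\max\{c,1\}$, by the success of scale $1$, and it is never replaced. The expected error is therefore at most $\mathbf 1[c=0]+\sum_r2r\cdot160\mu_r^3$.

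(ii) Once the draws are fixed, \algname{Read} is a circuit of min and max gates. Give dummies the ranks $\pm\infty$. We claim that at all times, the current rank of the item on each evaluated wire differs from the $\pi_\tau$-rank on the same wire of the static run by at most the number of swaps counted so far. This holds for the input wires. A counted swap changes each rank by at most one, and other swaps change no rank in $Q$. A gate preserves the claim, because it is evaluated with the current ranks and min and max are $1$-Lipschitz in the maximum norm.
\end{proof}

\section{Proof of Theorem~\ref{thm:MS}}

{\bf STEP 1.} Let $\Gamma^{s,j}$ be the distortion at the cut $k^s$ just before the $j$-th refresh of round $s$. Apply Lemma~\ref{lem:drift} from the start of each refresh to the start of the next, and add the inequalities. Since $0\le\Psi\le10K$,
\[ \E\sum_{s=1}^R\frac1J\sum_{j=1}^J\Gamma^{s,j}\le\frac{10K(\rho^0,\pi_0)+\beta\,\E V}\alpha . \]

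{\bf STEP 2.} Let $V^s$ be the number of swaps in round $s$. Apply Lemma~\ref{lem:read}, with $\tau$ the time at which the chosen copy was saved. The choice of the copy and the draws of \algname{Read} are independent of the saved lists and of the rankings at the times of saving. Since $k^s\ge1$,
\[ \E|\pi_{t_s}(z^s)-k^s|\le\frac{320}J\sum_{j=1}^J\E\,\Gamma^{s,j}+\E V^s . \]
Summing over $s$ and using Step~1 proves the first claim.

{\bf STEP 3.} For a fixed target, the error in each step of round $s+1$ is at most $|\pi_{t_s}(z^s)-k|+V^{s+1}$. A round has $O(\log n)$ steps, and $T$ steps contain at most $b(T+n)$ swaps. So the total expected error over $T$ steps is $O(\log n)\cdot(n^2+b(T+n))$. Divide by $T$ and let $T\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:MS+}}

Since the adversary is oblivious, we may treat the rankings as fixed. Let $H=h+1$. By the choice of $p_0$ and $h$,
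\[ H=O\big(\log(2+\min\{k,B\}/\sqrt B)\big),\qquad\tfrac12\sqrt B\le1/p_h\le\sqrt B . \]
It suffices to show that $\err=O(H\sqrt B)$.

Consider $R$ rounds. Each has a fixed length $O(JH)$, so together they contain $V=O(bRJH+bn)$ swaps. For a quantity defined at the start of each sweep, a bar denotes its expectation averaged over the $RJ$ sweeps. Terms $o(1)$ vanish as $R\to\infty$.

{\bf STEP 1: each list is accurate at its cut.} Let $\Gamma_l$ be the distortion of $\rho_l$ at $c_l$ at the start of a sweep. A given swap involves two items of $Q_l$ with probability $p_l^2$. Apply Lemma~\ref{lem:drift} from the start of each sweep to the start of the next. Since $\Psi\le5n^2$,
\begin{equation}\label{eq:level}
\overline{\Gamma_l}\le\frac{5n^2+\beta p_l^2V}{\alpha R}=O(p_l^2BH)+o(1).
\end{equation}

{\bf STEP 2: each cut is accurate.} Fix a sweep. Let $\pi$ be the ranking at its start, and let $S$ be the set of items of rank at most $k$. Let $P_l$ be the set of items in the first $c_l$ positions of $\rho_l$. Define the residual and its sum by
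\[ v_l=\mathbf 1_{P_l}-\mathbf 1_{S\cap Q_l},\qquad e_l=\sum_iv_l(i)=c_l-|S\cap Q_l| . \]
The set of the $c_l$ smallest items of $Q_l$ differs from $P_l$ in $2m_0$ items, and from $S\cap Q_l$ in $|e_l|$ items. By \eqref{eq:m0}, $\|v_l\|_2^2\le4\Gamma_l+|e_l|$.

The definition of $c_{l+1}$ gives $e_{l+1}=\sum_{i\in Q_{l+1}}v_l(i)$. The schedule of steps is fixed, and no level uses information from a later level. So $v_l$ depends only on $Q_0,\dots,Q_l$ and on the coins of levels $0,\dots,l$. Given these, $Q_{l+1}$ is a uniformly random subset of $Q_l$. Hence
\[ \E e_{l+1}^2=\tfrac14\E e_l^2+\tfrac14\E\|v_l\|_2^2 . \]
Put $a_l=(\overline{e_l^2})^{1/2}/p_l$. Averaging over the sweeps and using $\overline{|e_l|}\le p_la_l$, we get
\[ a_{l+1}^2\le a_l^2+\frac{a_l}{p_l}+\frac{4\overline{\Gamma_l}}{p_l^2}\le\Big(a_l+\frac1{2p_l}\Big)^2+\frac{4\overline{\Gamma_l}}{p_l^2}. \]

If $p_0=1$, then $e_0=0$. Otherwise $k/p_0\le B$ and $\E e_0^2\le kp_0+1$, because $|S\cap Q_0|$ is binomial and capping $c_0$ at $|Q_0|$ can only reduce $|e_0|$. In both cases, $a_0\le2\sqrt B$. Induction with the triangle inequality in the plane, followed by \eqref{eq:level}, gives
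\begin{equation}\label{eq:cut}
a_h\le a_0+\sum_{l<h}\frac1{2p_l}+2\Big(\sum_{l<h}\frac{\overline{\Gamma_l}}{p_l^2}\Big)^{1/2}=O(H\sqrt B)+o(1).
\end{equation}

{\bf STEP 3: from the sample to the full ranking.} Write $p=p_h$. Let $N_+(d)$ and $N_-(d)$ count the items of $Q_h$ with $\pi$-rank in $[k+1,k+d]$ and in $[k-d,k-1]$, respectively. Put $Z_\pm=\max_d(d-2N_\pm(d)/p)$, over all $d\ge0$ for which these ranks exist. Since $e^{p/2}(1-p+p/e)\le1$, the process $\exp(pd/2-N_\pm(d))$ is a supermartingale in $d$. Its maximal inequality gives $\Pr(Z_\pm\ge u)\le e^{-pu/2}$, so $\E Z_\pm\le2/p$.

If $Q_h$ is empty, every item has error at most $Z_++Z_-$. Applied to the ranking of each step, this shows that the event $Q_h=\emptyset$ contributes at most $4/p$ to $\err$.

Otherwise, consider the sweep chosen in a given round. Let $z^\circ$ be as in Lemma~\ref{lem:read}, and let $j$ be its rank within $Q_h$. If $\pi(z^\circ)=k\pm d$, then $N_\pm(d)\le|j-c_h|+|e_h|+1$. Therefore
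\[ |\pi(z^\circ)-k|\le\frac2p\big(|j-c_h|+|e_h|+1\big)+Z_++Z_- . \]
The sweep is uniform within its round. By Lemma~\ref{lem:read}(i), \eqref{eq:level} and \eqref{eq:cut}, the expectation of the right side, averaged over the rounds, is at most
\[ \frac{640\,\overline{\Gamma_h}+8}p+2a_h=O(H\sqrt B)+o(1). \]
By Lemma~\ref{lem:read}(ii), the error at any step of the next round exceeds $|\pi(z^\circ)-k|$ by at most the number of swaps in these two rounds that involve an item of $Q_h$. A swap does so with probability at most $2p$. The average excess is thus $O(pV/R)=O(H\sqrt B)+o(1)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

{\bf STEP 1: the construction.} We use as scales the powers of two $r\in[n^{1-\varepsilon/2},n^{1-\varepsilon/4}]$. Their number is $A=\Theta(\log n)$, and $A\le\log_2n$. The parameters are as follows, where $\lfloor\cdot\rfloor_2$ rounds down to a power of two and $\Lambda=\nu A$.
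\[
\begin{array}{l|cccc}
 & \nu & g & w & d\\ \hline
\text{adaptive} & \lfloor b\rfloor_2 & 1 & 2^{12} & \lfloor\Lambda/(16w)\rfloor\\
\text{oblivious} & 1 & \lfloor\sqrt{bA}\rfloor_2 & 2^{12}A & g/2
\end{array}
\]
For each scale $r$, split the items $k+r+1,\dots,k+2r$ into $\nu$ equal {\em pools}. There are $\Lambda$ pools in all. Split each pool into $s=r/(\nu g)$ {\em groups} of $g$ items. Each pool divides time into {\em epochs}, and each epoch into $w$ {\em windows} of $\ell=s\Lambda/64$ steps. For large $n$, all these numbers are integers, and
\[ d\ge1,\qquad s\ge1024,\qquad w\ell\le n,\qquad d+\Lambda g\le r,\qquad k+2r\le n. \]

Independently for each pool and epoch, with probability $1/2$ there is a {\em visit}. A visit consists of a uniform window and a uniform group, and the items of the group are {\em guests} during the window. An item is {\em touched} when it is compared or named. A visit is {\em hidden} if none of its items is touched during its window.

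Let $k_0=\max\{0,k-d\}$. The ranking starts with the items $1,\dots,k_0$. The guests come next, and then all other items in the order of names. The oblivious adversary orders the guests by name. The adaptive adversary puts first the guests that have not yet been touched in their window, and orders each of the two classes by name. In both cases, the order of two items depends only on their own names and states. Also, every item outside the ranks $k_0+1,\dots,k_0+2d$ has error at least $d$.

{\bf STEP 2: the rate.} During a visit, an item changes its state at most three times: when it arrives, when it is first touched, and when it leaves. Each change costs at most $d+2r+\Lambda g\le3r$ swaps. Any $n$ consecutive steps involve at most $n/(w\ell)+3\le4n/(w\ell)$ visits of a given pool. So they contain at most
\[ \sum_{\text{pools}}\frac{4n}{w\ell}\cdot9gr=\frac{2304\,\nu g^2}w\,n\le bn \]
swaps.

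{\bf STEP 3: most visits are hidden.} Fix a pool and an epoch, and let $Y$ count the touches of the pool's items in this epoch. Condition on the algorithm's coins and on the visits of all other pools and epochs. Compare the run with no visit in this epoch to the run with a given visit. They have the same comparisons, answers and named items up to the first touch of the visiting group in its window. So the visit fails to be hidden exactly when the run with no visit touches that group in that window. It follows that
\[ \Pr(\text{not hidden}\mid\text{visit})\le\frac{\E[Y\mid\text{no visit}]}{ws}\le\frac{2\,\E Y}{ws}. \]
The expected time in this epoch covered by a visit that is not hidden is thus at most $\ell\,\E Y/(ws)=\Lambda\,\E Y/(64w)$.

Let $T$ be a multiple of all epoch lengths, and let $N_t$ count the hidden visits in progress at step $t$. All visits together have expected duration $T\Lambda/(2w)$, and there are at most $3T$ touches. For a uniform $t\in\{1,\dots,T\}$, we conclude that
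\begin{equation}\label{eq:hidden}
\E N_t\ge\frac\Lambda{2w}-\frac{3\Lambda}{64w}=\frac{29}{64}\cdot\frac\Lambda w .
\end{equation}

{\bf STEP 4: the adaptive bound.} We have $N_t\le\Lambda$ and $2d\le\Lambda/(8w)$, so \eqref{eq:hidden} gives $\Pr(N_t\ge2d)\ge1/(8w)$. On this event, the ranks $k_0+1,\dots,k_0+2d$ are held by guests not touched earlier in their windows. The error is then at least $d$, unless the algorithm names such a guest. This can happen only once per visit, and the number of visits per step is at most $\sum_{\text{pools}}1/(w\ell)\le1/(16w)$. Hence $\err\ge d/(16w)=\Omega(B)$.

{\bf STEP 5: the oblivious bound.} Let $N_t'$ count all visits in progress at step $t$. By independence, $\E[N_t'(N_t'-1)]\le(\Lambda/(2w))^2=2^{-26}$. Therefore
\[ \Pr(N_t=N_t'=1)\ge\E N_t-\E[N_t'(N_t'-1)]\ge2^{-14}. \]
On this event, the ranks $k_0+1,\dots,k_0+2d$ are held by the group of a hidden visit, none of whose items is named. Hence $\err\ge2^{-14}d=\Omega(\sqrt B)$. \qed

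\section{Proof of Theorem~\ref{thm:median}}

By Theorem~\ref{thm:lower}, we may assume that $b$ exceeds a large absolute constant. Here the adversary moves a random number of items below the target, and the algorithm has to estimate this number. Keep the $A$ scales of Appendix~\ref{app:lower}, and put
\[ M=\lfloor b/480\rfloor,\qquad h=\lfloor\tfrac14\log_2M\rfloor,\qquad\Delta=\sqrt{Mh},\qquad L=100MA. \]
Then $L\le B\le k$. For large $n$, every scale satisfies $r\ge\max\{L,4Mh\}$ and $Ar\le n$.

{\bf STEP 1: the construction.} Scale $r$ has one pool, consisting of the items $k+r+1,\dots,k+2r$. Its epochs have $Ar$ steps, which we label by $u=0,\frac1{Ar},\dots,1-\frac1{Ar}$. For each half-open dyadic interval $I\subseteq[0,1)$ of length $2^{-l}$, $0\le l<h$, let $\lambda_I$ be the tent function of height $1$ supported on $I$.

For each pool and epoch, draw independent coefficients $\phi_I\in[-\Delta,\Delta]$ with density $\Delta^{-1}\xi(\phi/\Delta)$, where $\xi(v)=\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Under translation, this density has Fisher information $10/\Delta^2$. Set
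\[ G(u)=\frac1r\Big(Mu+\sum_I\phi_I\lambda_I(u)\Big). \]
The sum has slope at most $2\Delta2^h\le M/2$ in absolute value. So $G$ increases from $0$ to $M/r$ with slope at least $M/(2r)$.

Given the coefficients, each item of the pool independently gets a departure time, which is at most $u$ with probability $G(u)$. From that time to the end of the epoch, it is {\em away}. The ranking starts with the items $1,\dots,k-L$. The away items come next, in decreasing order of names, and then all other items in increasing order.

Call an epoch of the largest scale a {\em phase}, and let $T_0\le n$ be its length. A departure or a return costs at most $L+2r\le3r$ swaps. So the departures of a phase and their returns cost at most $6MT_0$ swaps in expectation. If this cost exceeds $120MT_0$, which has probability at most $0.05$, the adversary cancels all departures of the phase. Any $n$ consecutive steps involve at most $4n/T_0$ phases, so the rate is at most $480M\le b$.

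We now analyze one phase without cancellation, conditionally on all earlier phases and on the algorithm's coins. We tell the algorithm whether each compared item is away. This determines the answer to the comparison. We call these at most $2T_0$ bits the {\em observations}.

{\bf STEP 2: selection requires counting.} Let $W_t$ be the number of away items at step $t$, and let $\hat W_t=k-z_t$. Suppose that $W_t\le L/2$. An item whose name lies in $(k-L,k+L]$ has rank equal to its name plus $W_t$. Every other item has error at least $L/2$. So
\begin{equation}\label{eq:count}
|\pi_t(z_t)-k|\ge\min\{|\hat W_t-W_t|,\ L/2\}\qquad\text{whenever }W_t\le L/2.
\end{equation}

Let $\phi$ be the vector of all coefficients of the phase, and let $\omega_t(\phi)=\E[W_t\mid\phi]$. This is an affine function of $\phi$, and $\mathrm{Var}(W_t\mid\phi)\le\omega_t(\phi)\le MA$. Let $\mathbf e_t$ be the indicator vector of the $Ah$ coefficients whose epoch and interval contain step $t$. The derivative $\kappa_t$ of $\omega_t$ in the direction $\mathbf e_t$ is the sum of the corresponding tents at step $t$. So $0\le\kappa_t\le Ah$, and $\kappa_t$ averages to $Ah/2$ over the phase. Hence $\kappa_t\ge Ah/4$ for at least one third of the steps.

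{\bf STEP 3: the observations carry little information.} Let $\mathcal I_t$ be the Fisher information of all observations of the phase in the direction $\mathbf e_t$, averaged over $\phi$. The score is a sum of martingale differences, one for each observation. So $\mathcal I_t$ is the expected sum of their conditional informations.

An observation is informative only if it concerns a pool item that has not yet been seen away in the current epoch. Suppose such an item is observed at $u$, and was last known to be present at $u'<u$, with $u'=0$ if it was not observed before. The outcome is a Bernoulli variable with parameter
\[ P=\frac{G(u)-G(u')}{1-G(u')},\qquad\frac{M(u-u')}{2r}\le P\le\frac Mr\le\frac14 . \]
It contributes to $\mathcal I_t$ only if $t$ is one of the $Ar$ steps of the same epoch. For such $t$, let $f_t=\sum_{I\ni t}\lambda_I$, so that $0\le f_t\le h$. The derivative of $P$ in the direction $\mathbf e_t$ is
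\[ \dot P=\frac{f_t(u)-f_t(u')+Pf_t(u')}{r(1-G(u'))}. \]
The contribution of the observation is therefore
\begin{equation}\label{eq:info}
\frac{\dot P^2}{P(1-P)}=O\Big(\frac{(f_t(u)-f_t(u'))^2}{rM(u-u')}+\frac{Mh^2}{r^3}\Big).
\end{equation}
For each length $2^{-l}$, at most two intervals have $\lambda_I(u)\ne\lambda_I(u')$, and the difference is at most $\min\{1,2^{l+1}(u-u')\}$. By Minkowski's inequality,
\[ \Big(\frac1{Ar}\sum_t(f_t(u)-f_t(u'))^2\Big)^{1/2}\le2\sum_{l\ge0}2^{-l/2}\min\{1,2^{l+1}(u-u')\}=O(\sqrt{u-u'}). \]
Since $r\ge Mh$, the sum of \eqref{eq:info} over $t$ is $O(A/M)$. There are at most $2T_0$ observations, so $\mathcal I_t$ averages to $O(A/M)$ over the phase.

The prior has information $10Ah/\Delta^2=10A/M$ in the direction $\mathbf e_t$. By Markov's inequality and Step~2, there is an absolute constant $C_1\ge1$ such that at least one sixth of the steps satisfy
\begin{equation}\label{eq:goodt}
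\kappa_t\ge Ah/4\qquad\text{and}\qquad\mathcal I_t+10A/M\le C_1A/M .
\end{equation}

{\bf STEP 4: a small shift cannot be detected.} Fix a step $t$ satisfying \eqref{eq:goodt}. Let $\mathbb P_a$ be the joint law of $\psi=\phi-a\mathbf e_t$ and the observations. Its density is the prior density times the likelihood, both evaluated at $\psi+a\mathbf e_t$. Its score with respect to $a$ is the sum of the prior score and the observation score, and the latter has mean zero given $\phi$. So for every $a$, its Fisher information is $\mathcal I_t+10A/M$.

Let $\delta=\frac15\sqrt{M/(C_1A)}$. Integrating the score over $a\in[0,\delta]$ and applying the Cauchy--Schwarz inequality bounds the total variation distance:
\[ \mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le\frac\delta2\sqrt{C_1A/M}=0.1 . \]
Put $D=\delta Ah/16=\Theta(h\sqrt{MA})$, and note that $D\le L/2$ and $\delta\kappa_t\ge4D$. Let $\eta=\Pr(|\hat W_t-\omega_t(\phi)|<2D)$. The event $|\hat W_t-\omega_t(\psi)|<2D$ has probability $\eta$ under $\mathbb P_0$. Under $\mathbb P_\delta$ it has probability at most $1-\eta$, because there $\omega_t(\phi)-\omega_t(\psi)=\delta\kappa_t\ge4D$. So $2\eta-1\le0.1$, which gives $\eta\le0.55$.

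{\bf COMBINING THE STEPS.} By Chebyshev's inequality, $|W_t-\omega_t(\phi)|>D$ has probability at most $MA/D^2=O(1/h^2)$. This is at most $0.05$ when $b$ is large. By Markov's inequality, $W_t>L/2$ has probability at most $0.02$. The phase is canceled with probability at most $0.05$. By \eqref{eq:count}, the error at step $t$ is therefore at least $D$ with probability at least $0.45-0.12>0.3$. This holds for one sixth of the steps of every phase, so
\[ \err\ge D/20=\Omega(\sqrt B\log(2b)). \]
\qed

\end{document}
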